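\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bzero}{\boldsymbol{0}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
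\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Short Proofs of the Affinity Graph Bounds\\ in Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rosen and Xu bounded the mean squared error of convex clustering for any connected affinity graph, and derived a rate of convergence for two-block random graphs. We give short, elementary proofs of both theorems. For the general bound, we move the centered noise into the penalty, which stays nonnegative, and evaluate the objective at one point. For the rate, a single identity for the Laplacian and a count of cut edges replace commute times and matrix concentration. Both results come with explicit constants, and the second holds with a sharper rate under weaker hypotheses.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given $n$ observations stored as the rows of $\bX\in\mathbb R^{n\times p}$, convex clustering \cite{hocking} assigns a centroid to each observation by solving
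\begin{equation}\label{eqn:objective}
\hat\bU=\argmin_{\bW\in\mathbb R^{n\times p}}\ \frac12\|\bW-\bX\|_F^2+\gamma J(\bW),
\qquad
J(\bW)=\sum_{i<j}\sqrt{\Phi_{ij}}\,\|\bW_{i\cdot}-\bW_{j\cdot}\|_2 .
\end{equation}
The affinities $\Phi_{ij}\ge0$ decide which centroids are pulled together. Tan and Witten \cite{tan} bounded the error of $\hat\bU$ when all affinities are equal, and Lin and Zhang \cite{lin} allowed general weights in a low-rank variant. The main theorem of Rosen and Xu \cite[Theorem 1]{rosen} covers every connected affinity graph, including graphs built from the data. Their proof changes coordinates by a singular value decomposition, estimates the two resulting blocks separately, and invokes an inequality of Hanson--Wright type. Their second theorem \cite[Theorem 2]{rosen} turns the bound into a rate for a random graph with two blocks. It rests on a commute time formula for the Laplacian pseudoinverse \cite{vanmieghem}, an approximation of hitting times \cite{luxburg}, and concentration of the spectrum of a random graph \cite{chung}.

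The shortest arguments we know for bounds of the first kind are in the denoising literature. Wang et al.\ \cite{wang} and H\"utter and Rigollet \cite{hutter} treat scalar signals on a fixed graph under Gaussian noise, and they already pass the noise through the pseudoinverse of the incidence matrix. Closest to our argument is Proposition 1 of Bhaskar, Tang and Recht \cite{bhaskar}, on atomic norm penalties. Applied to column-centered matrices, it yields the deterministic part of the theorem of Rosen and Xu. Its proof first characterizes the minimizer through the dual norm \cite[Lemma 1]{bhaskar}, and then expands the squared error into four inner products.

In this article, we prove both theorems of \cite{rosen} directly. For the first, we rewrite \eqref{eqn:objective} as a squared distance to a translate of the true centroids plus a nonnegative remainder, and read off the bound. This is a rearrangement of the classical basic inequality for penalized least squares. Its advantage is that no term involving $\hat\bU$ is left to estimate, so it needs no change of coordinates, dual characterization or subgradient, and does not use convexity. For the second theorem, we remove all three of the outside results listed above. Apart from linear algebra and elementary inequalities, the only result we quote without proof is the Chernoff bound for sums of Bernoulli variables, and only the second theorem uses it.

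\section{Setup and the General Bound}\label{sec:setup}

We follow the notation of \cite{rosen}. There the rows of $\bU$ are drawn from a finite set of centers. The general bound does not use this, so we keep only the conditions on the noise.

\begin{assumption}\label{assumption:noise}
We observe $\bX=\bU+\bE\in\mathbb R^{n\times p}$. The rows of $\bE$ are independent, have mean zero, and have sub-Gaussian norm at most $\sigma_p>0$. That is,
\[
\mathbb E\exp\bigl((\bv^\top\bE_{i\cdot})^2/\sigma_p^2\bigr)\le2
\quad\text{for all $i$ and all unit vectors $\bv\in\mathbb R^p$.}
\]
\end{assumption}

\begin{definition}[Affinity Graph]\label{def:graph}
Let $\bPhi\in\mathbb R^{n\times n}$ be symmetric and entrywise nonnegative, with zero diagonal. Its affinity graph $G$ has nodes $1,\dots,n$ and edge set $\mathcal E=\{(i,j)\colon i<j,\ \Phi_{ij}>0\}$.
\end{definition}

Writing $\be_i$ for the standard basis vectors, we use the following matrices:
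\begin{itemize}
\item the incidence matrix $\bF\in\mathbb R^{n\times|\mathcal E|}$, whose column for the edge $(i,j)$ is $\sqrt{\Phi_{ij}}(\be_i-\be_j)$;
\item the Laplacian $\bL=\bF\bF^\top=\bD-\bPhi$, where $\bD$ is diagonal with $D_{ii}=\sum_j\Phi_{ij}$;
\item the averaging projection $\bPi=\mathbf 1_n\mathbf 1_n^\top/n$.
\end{itemize}
A dagger denotes the Moore--Penrose pseudoinverse, $\|\cdot\|_{\max}$ the largest absolute entry, and $\langle\cdot,\cdot\rangle$ the Frobenius inner product. The penalty $J(\bW)$ is the sum of the Euclidean norms of the rows of $\bF^\top\bW$. When $G$ is connected, the null space of $\bF^\top$ consists of the constant vectors, and so
\begin{equation}\label{eqn:projection}
\bF\bF^\dagger=\bL^\dagger\bL=\bI_n-\bPi .
\end{equation}

The following is Theorem 1 of \cite{rosen}, with the value $4$ for its unspecified constant $c_1$.

\begin{theorem}\label{thm:general}
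Under Assumption \ref{assumption:noise}, the following holds with probability at least $1-\frac1{np}$. For every $\bPhi$ with a connected affinity graph and every $\gamma\ge\sqrt p\,\|\bF^\dagger\bE\|_{\max}$, the solution of \eqref{eqn:objective} satisfies
\begin{equation}\label{eqn:general}
\frac1{2np}\|\hat\bU-\bU\|_F^2\le4\sigma_p^2\left(\frac1n+\frac{\log(np)}{np}\right)
+\frac{2\gamma}{np}\sum_{(i,j)\in\mathcal E}\sqrt{\Phi_{ij}}\,\|\bU_{i\cdot}-\bU_{j\cdot}\|_2 .
\end{equation}
In particular, $\bPhi$ and $\gamma$ may depend on the data in any way.
\end{theorem}

The proof is in Appendix \ref{appendix:general}. By \eqref{eqn:projection}, the noise is the sum of its average $\bPi\bE$ and of $\bF\bF^\dagger\bE$. The average shifts all centroids by one vector, which the penalty ignores. The other part adds a linear term to the objective, and the condition on $\gamma$ makes this term at most $\gamma J$ in absolute value. Thus $\hat\bU$ solves a problem whose data are the shifted true centroids and whose penalty lies between $0$ and $2\gamma J$. The two terms of \eqref{eqn:general} are the cost of the shift and the cost of that penalty.

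With the smallest permitted $\gamma$, the last term of \eqref{eqn:general} is $2/\sqrt p$ times
\begin{equation}\label{eqn:oracle}
T=\frac1n\|\bF^\dagger\bE\|_{\max}\,J(\bU),
\end{equation}
which Rosen and Xu call the \emph{oracle term}. Rates of convergence follow from bounds on $T$.

\section{Further Bounds via Degrees and Cuts}\label{sec:bounds}

Graphs in this section are unweighted, meaning $\Phi_{ij}\in\{0,1\}$. Let $\rho$ be the largest Euclidean norm of a row of $\bF^\dagger$, which controls $\|\bF^\dagger\bE\|_{\max}$ when $\bPhi$ is independent of $\bE$. Let $d_{\min}$ be the minimum degree of $G$, and let $\lambda$ be the second smallest eigenvalue of $\bL$.

The known estimate $\rho\le\sqrt2/\lambda$ \cite[Proposition 14]{hutter} is too weak here. If two clusters of equal size are joined by $k$ edges, the vector of cluster signs shows that $\lambda\le4k/n$, so the resulting bound on $\rho k/n$ never tends to zero. The next lemma gains a factor $\sqrt{d_{\min}}$ in the spectral term. It takes the place of the commute time analysis in \cite{rosen}.

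\begin{lemma}\label{lemma:rows}
Every connected unweighted graph on $n\ge2$ nodes satisfies
\[
\rho\le\frac2{d_{\min}}+\frac2{\lambda\sqrt{d_{\min}}} .
\]
\end{lemma}

The proof, in Appendix \ref{appendix:rows}, reads off one column of \eqref{eqn:projection}. The idea of separating an inverse degree from a spectral correction appears earlier for hitting times \cite[Proposition 5]{luxburg} and for the diagonal of a generalized inverse of $\bL$ \cite[Theorem 2]{jochmans}. Here it is applied to a whole column at once, which avoids entrywise estimates.

To bound $\lambda$, we use the discrete Cheeger inequality \cite{dodziuk,mohar}. Its standard proof is short, and we include it in Appendix \ref{appendix:cheeger}. For a graph $H$, let $\cut_H(S)$ count the edges with exactly one endpoint in $S$.

\begin{lemma}[Cheeger Inequality]\label{lemma:cheeger}
Let $H$ be a spanning subgraph of an unweighted graph $G$ on $n\ge2$ nodes, and let $h>0$. If all degrees of $H$ are at most $\Delta$, and $\cut_H(S)\ge h|S|$ whenever $|S|\le n/2$, then $G$ is connected and $\lambda\ge h^2/(2\Delta)$.
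\end{lemma}

\subsection{Bounds for Two-Block Affinity Graphs}

We now take $H$ to be the graph of between-cluster edges in the random model of \cite{rosen}. Every graph quantity needed by the two lemmas is then a sum of independent Bernoulli variables.

\begin{theorem}\label{thm:blocks}
Let Assumption \ref{assumption:noise} hold with $n$ even. Let the first $n/2$ rows of $\bU$ equal $\bc_1$ and the others equal $\bc_2\ne\bc_1$. Suppose $\bPhi$ is independent of $\bE$, and its entries $\Phi_{ij}$, $i<j$, are independent Bernoulli variables with mean $p_w$ within clusters and $p_b$ between clusters. If $np_b\ge96\log n$, then with probability at least $1-6/n$ the graph $G$ is connected and
\begin{equation}\label{eqn:blocks}
T\le\sigma_p\|\bc_1-\bc_2\|_2\sqrt{\log(np)}
\left(\frac{24\,p_b}{p_w+p_b}+\frac{815}{\sqrt{n(p_w+p_b)}}\right).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{appendix:blocks}. To recover Theorem 2 of \cite{rosen}, treat $p$, $\sigma_p$ and $\|\bc_1-\bc_2\|_2$ as constants, as that statement does. Since $p_w+p_b\le2$, we have $(p_w+p_b)^{-1/2}\le\sqrt2\,(p_w+p_b)^{-1}$, and \eqref{eqn:blocks} gives the rate stated there,
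\[
T=O_p\left(\sqrt{\log n}\left(\frac{p_b}{p_w+p_b}+\frac1{\sqrt n\,(p_w+p_b)}\right)\right).
\]
Of the three growth conditions in \cite{rosen}, the condition $np_b=\omega(\log n)$ is enough by itself. The other two, $np_w=\omega(\log n)$ and $np_b^2/(p_w+p_b)=\omega(\log n)$, are not used.

If also $p_w=\omega(p_b\sqrt{\log n})$, then $np_w=\omega(\log^{3/2}n)$, so both terms of \eqref{eqn:blocks} vanish and $T\to0$ in probability. This is the consistency conclusion of \cite{rosen}, without its further requirement $p_w=\omega(\sqrt{\log(n)/n})$. For example, $p_b=96\log(n)/n$ and $p_w=\log^2(n)/n$ are allowed. The expected degree is then of order $\log^2n$, while the earlier requirement makes it grow faster than $\sqrt{n\log n}$.

\section{Discussion and Open Directions}\label{sec:discussion}

The proofs show where each hypothesis enters. In Theorem \ref{thm:general}, connectivity is used only to identify $\bI_n-\bF\bF^\dagger$ with the averaging projection. The only random quantity to control is then the mean of the noise, which is the same for all graphs. This is why data-dependent affinities cost nothing. In Theorem \ref{thm:blocks}, the between-cluster edges supply a spectral gap of order $np_b$. This cancels their contribution to $J(\bU)/n$ and leaves the factor $d_{\min}^{-1/2}$ from Lemma \ref{lemma:rows}.

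We have not optimized the constants. Like its counterpart in \cite{rosen}, Theorem \ref{thm:blocks} needs $\bPhi$ to be independent of $\bE$. The problem raised there, of bounding the oracle term for graphs built from the data, is not settled here. Lemmas \ref{lemma:rows} and \ref{lemma:cheeger} are deterministic and remain valid for such graphs, but the step from $\rho$ to $\|\bF^\dagger\bE\|_{\max}$ would need a different argument.

\appendix

\section{Proofs of the results}

\subsection{Proof of Theorem \ref{thm:general}}\label{appendix:general}

\begin{proof}
\emph{Moving the noise into the penalty.}
Put $\bN=\bF^\dagger\bE$ and $\tilde\bU=\bU+\bPi\bE$. Then $\bX=\tilde\bU+\bF\bN$ by \eqref{eqn:projection}. Expanding the square shows that, up to a term free of $\bW$, the objective in \eqref{eqn:objective} equals
\begin{equation}\label{eqn:absorbed}
\frac12\|\bW-\tilde\bU\|_F^2+R(\bW),
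\qquad
R(\bW)=\gamma J(\bW)-\langle\bN,\bF^\top\bW\rangle .
\end{equation}
Each row of $\bN$ has Euclidean norm at most $\sqrt p\,\|\bN\|_{\max}\le\gamma$, so Cauchy--Schwarz, row by row, gives $0\le R\le2\gamma J$. Comparing the values of \eqref{eqn:absorbed} at $\hat\bU$ and $\tilde\bU$ yields
\[
\frac12\|\hat\bU-\tilde\bU\|_F^2\le R(\tilde\bU)\le2\gamma J(\tilde\bU)=2\gamma J(\bU).
\]
Also $\bPi(\hat\bU-\tilde\bU)=\bzero$, since otherwise subtracting this matrix from $\hat\bU$ would lower the square in \eqref{eqn:absorbed} without changing $R$. By Pythagoras,
\begin{equation}\label{eqn:deterministic}
\|\hat\bU-\bU\|_F^2=\|\bPi\bE\|_F^2+\|\hat\bU-\tilde\bU\|_F^2\le\|\bPi\bE\|_F^2+4\gamma J(\bU).
\end{equation}

\emph{The mean of the noise.}
Assumption \ref{assumption:noise} gives the standard bound, verified below,
\begin{equation}\label{eqn:mgf}
\mathbb E\exp(\ba^\top\bE\bv)\le\exp\bigl(\sigma_p^2\|\ba\|_2^2\|\bv\|_2^2\bigr),
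\qquad\ba\in\mathbb R^n,\ \bv\in\mathbb R^p .
\end{equation}
Let $\bz=\bE^\top\mathbf 1_n/\sqrt n$, so that $\|\bz\|_2=\|\bPi\bE\|_F$. As in \cite{hsu}, we linearize the square with an independent $\bg\sim N(\bzero,\bI_p)$. Integrating the second expression below over $\bg$ first, or over $\bE$ first, gives
\[
\mathbb E\exp\left(\frac{\|\bz\|_2^2}{8\sigma_p^2}\right)
=\mathbb E\exp\left(\frac{\bz^\top\bg}{2\sigma_p}\right)
\le\mathbb E\exp\left(\frac{\|\bg\|_2^2}4\right)=2^{p/2}\le e^p .
\]
By Markov's inequality, $\|\bPi\bE\|_F^2\le8\sigma_p^2(p+\log(np))$ with probability at least $1-\frac1{np}$. This event involves neither $\bPhi$ nor $\gamma$. Substituting into \eqref{eqn:deterministic} and dividing by $2np$ proves \eqref{eqn:general}.
\end{proof}

For completeness, here is the textbook derivation of \eqref{eqn:mgf} (cf.\ \cite[Proposition 2.5.2]{vershynin}). By scaling and independence of the rows, it suffices to show that $\mathbb EY=0$ and $\mathbb Ee^{Y^2}\le2$ imply $\mathbb Ee^{tY}\le e^{t^2}$. For $|t|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\mathbb Ee^{tY}\le\mathbb Ee^{t^2Y^2}\le2^{t^2}\le e^{t^2}$. For $|t|\ge1$, the inequality $tY\le t^2/4+Y^2$ gives $\mathbb Ee^{tY}\le2e^{t^2/4}\le e^{t^2}$.

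\subsection{Proof of Lemma \ref{lemma:rows}}\label{appendix:rows}

\begin{proof}
Column $j$ of the identity $\bL^\dagger(\bD-\bPhi)=\bI_n-\bPi$ reads
\[
D_{jj}\,\bL^\dagger\be_j=(\bI_n-\bPi)\be_j+\bL^\dagger\bPhi\be_j .
\]
The operator norm of $\bL^\dagger$ is $1/\lambda$, and $\|\bPhi\be_j\|_2=\sqrt{D_{jj}}$. Hence
\[
\|\bL^\dagger\be_j\|_2\le\frac1{D_{jj}}+\frac1{\lambda\sqrt{D_{jj}}} .
\]
The row of $\bF^\dagger=\bF^\top\bL^\dagger$ for the edge $(j,k)$ is $(\bL^\dagger\be_j-\bL^\dagger\be_k)^\top$, so the triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:cheeger}}\label{appendix:cheeger}

\begin{proof}
Take a unit eigenvector of $\bL$ for $\lambda$ that is orthogonal to $\mathbf 1_n$, and subtract a median of its entries from each entry. The resulting vector $\bx$ has $\|\bx\|_2\ge1$ and $\bx^\top\bL\bx=\lambda$. Put $y_i=x_i|x_i|$. For $t>0$, the sets $\{i\colon y_i>t\}$ and $\{i\colon y_i<-t\}$ each have at most $n/2$ elements, so
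\[
\sum_{(i,j)\in H}|y_i-y_j|
=\int_0^\infty\bigl(\cut_H\{i\colon y_i>t\}+\cut_H\{i\colon y_i<-t\}\bigr)\,dt
\ge h\sum_i|y_i|=h\|\bx\|_2^2 .
\]
On the other hand, $|y_i-y_j|\le|x_i-x_j|(|x_i|+|x_j|)$. By Cauchy--Schwarz, the left side is at most
\[
\Bigl(\sum_{(i,j)\in H}(x_i-x_j)^2\Bigr)^{1/2}
\Bigl(\sum_{(i,j)\in H}2(x_i^2+x_j^2)\Bigr)^{1/2}
\le\sqrt\lambda\,\sqrt{2\Delta}\,\|\bx\|_2 .
\]
Thus $\sqrt{2\Delta\lambda}\ge h\|\bx\|_2\ge h$. In particular $\lambda>0$, so $G$ is connected.
\end{proof}

\subsection{Proof of Theorem \ref{thm:blocks}}\label{appendix:blocks}

We use the Chernoff bound in the following form \cite[Corollary 4.6]{mitzenmacher}: if $Y$ is a sum of independent Bernoulli variables and $\mu=\mathbb EY$, then $P(|Y-\mu|\ge\mu/2)\le2e^{-\mu/12}$.

\begin{proof}
Write $q=p_w+p_b$, and let $H$ be the spanning subgraph of between-cluster edges. The hypothesis on $p_b$ forces $n\ge4$. If a set $S$ with $1\le|S|\le n/2$ has $a$ nodes in one cluster and $b$ in the other, then $2ab\le|S|^2/2\le n|S|/4$. Therefore
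\[
\mathbb E\cut_H(S)=p_b\left(\frac{n|S|}2-2ab\right)\ge\frac{np_b|S|}4\ge24|S|\log n .
\]
Likewise $\mathbb ED_{ii}=(n/2-1)p_w+np_b/2\ge nq/4\ge24\log n$. By the Chernoff bound, all these cuts and degrees lie between $\frac12$ and $\frac32$ times their means, except with probability at most
\[
\sum_{k\ge1}n^k\cdot2n^{-2k}+n\cdot2n^{-2}\le\frac5n .
\]

Fix a graph for which this event holds. The degrees of $H$ are its single-node cuts, which have mean $np_b/2$. So Lemma \ref{lemma:cheeger} applies with $h=np_b/8$ and $\Delta=3np_b/4$, and $H$ has at most $n\Delta/2$ edges. Thus $G$ is connected and
\begin{equation}\label{eqn:graph-bounds}
\lambda\ge\frac{np_b}{96},\qquad
d_{\min}\ge\frac{nq}8,\qquad
\frac{J(\bU)}n\le\frac{3np_b}8\|\bc_1-\bc_2\|_2 .
\end{equation}

Since $\bE$ is independent of the graph, \eqref{eqn:mgf} and Markov's inequality show that each entry of $\bF^\dagger\bE$ exceeds $t>0$ in absolute value with conditional probability at most $2\exp(-t^2/(4\sigma_p^2\rho^2))$. There are at most $n^2p/2$ entries. Hence
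\[
\|\bF^\dagger\bE\|_{\max}\le4\sigma_p\rho\sqrt{\log(np)},
\]
except with conditional probability at most $n^2p\,(np)^{-4}\le1/n$. Combining this with Lemma \ref{lemma:rows} and \eqref{eqn:graph-bounds}, we obtain, with probability at least $1-6/n$,
\[
T\le4\sigma_p\sqrt{\log(np)}
\left(\frac{16}{nq}+\frac{192\sqrt8}{np_b\sqrt{nq}}\right)
\frac{3np_b}8\|\bc_1-\bc_2\|_2 .
\]
Since $288\sqrt8<815$, this proves \eqref{eqn:blocks}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bhaskar}
B.~N. Bhaskar, G.~Tang, and B.~Recht, \emph{Atomic norm denoising with applications to line spectral estimation}, IEEE Trans. Signal Process., 61 (2013), pp.~5987--5999. Numbering follows arXiv:1204.0562.

\bibitem{chung}
F.~Chung and M.~Radcliffe, \emph{On the spectra of general random graphs}, Electron. J. Combin., 18 (2011), P215.

\bibitem{dodziuk}
J.~Dodziuk, \emph{Difference equations, isoperimetric inequality and transience of certain random walks}, Trans. Amer. Math. Soc., 284 (1984), pp.~787--794.

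\bibitem{hocking}
T.~D. Hocking, A.~Joulin, F.~Bach, and J.-P. Vert, \emph{Clusterpath: An algorithm for clustering using convex fusion penalties}, in Proceedings of the 28th International Conference on Machine Learning, 2011.

\bibitem{hsu}
D.~Hsu, S.~M. Kakade, and T.~Zhang, \emph{A tail inequality for quadratic forms of subgaussian random vectors}, Electron. Commun. Probab., 17 (2012), no.~52.

\bibitem{hutter}
J.-C. H\"utter and P.~Rigollet, \emph{Optimal rates for total variation denoising}, in Proceedings of the 29th Conference on Learning Theory, 2016. Numbering follows arXiv:1603.09388.

\bibitem{jochmans}
K.~Jochmans and M.~Weidner, \emph{Fixed-effect regressions on network data}, Econometrica, 87 (2019), pp.~1543--1560. Numbering follows arXiv:1608.01532.

\bibitem{lin}
M.~Lin and Y.~Zhang, \emph{Low rank convex clustering for matrix-valued observations}, arXiv:2412.17328, 2024.

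\bibitem{mitzenmacher}
M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}, Cambridge University Press, 2005.

\bibitem{mohar}
B.~Mohar, \emph{Isoperimetric numbers of graphs}, J. Combin. Theory Ser. B, 47 (1989), pp.~274--291.

\bibitem{rosen}
S.~Rosen and J.~Xu, \emph{Affinity graph connectivity in convex clustering}, arXiv:2605.24673, 2026.

\bibitem{tan}
K.~M. Tan and D.~Witten, \emph{Statistical properties of convex clustering}, Electron. J. Stat., 9 (2015), pp.~2324--2347.

\bibitem{vanmieghem}
P.~Van Mieghem, K.~Devriendt, and H.~Cetinay, \emph{Pseudoinverse of the Laplacian and best spreader node in a network}, Phys. Rev. E, 96 (2017), 032311.

\bibitem{vershynin}
R.~Vershynin, \emph{High-Dimensional Probability}, 1st ed., Cambridge University Press, 2018.

\bibitem{luxburg}
U.~von Luxburg, A.~Radl, and M.~Hein, \emph{Hitting and commute times in large random neighborhood graphs}, J. Mach. Learn. Res., 15 (2014), pp.~1751--1798.

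\bibitem{wang}
Y.-X. Wang, J.~Sharpnack, A.~J. Smola, and R.~J. Tibshirani, \emph{Trend filtering on graphs}, J. Mach. Learn. Res., 17 (2016), no.~105.

\end{thebibliography}

\end{document}
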